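\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Proximal determination of convex functions by nonconvex observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function which is finite at the origin is known to be determined, up to a constant, by the norm of its proximal mapping. We prove that, for finite convex functions on $\R^n$, the norm can be replaced by any continuous coercive function whose critical points lie in a closed set of zero length, for instance by any coercive Morse function. A segment of critical points can destroy the conclusion. Under a condition of Palais--Smale type, the result extends to Hilbert spaces for functions bounded on bounded sets. The same argument shows that, on a closed connected Riemannian manifold, a quadratic optimal transport map with absolutely continuous source and fully supported target is determined by the distance from its values to one fixed point.
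\end{abstract}

\section{Introduction}

Let $\H$ be a real Hilbert space and let $\Gamma_0(\H)$ be the class of proper, convex and lower semicontinuous functions on $\H$. Moreau \cite{Moreau} showed that the proximal mapping $\prox_f$ determines $f\in\Gamma_0(\H)$ up to an additive constant. Vilches \cite{Vilches} found that one number per point is enough.

\begin{Theorem}[Vilches]\label{Vilches}
Let $f,g\in\Gamma_0(\H)$ and $x_0\in\dom f\cap\dom g$. If
$$
\Vert\prox_f(x)-x_0\Vert=\Vert\prox_g(x)-x_0\Vert\quad\textrm{ for all }x\in\H,
$$
then $f$ and $g$ differ by a constant.
\end{Theorem}

This rests on the determination of convex functions bounded from below by their slope \cite{BCD,PSV}. Slope determination has since been extended to Banach spaces \cite{TZ}, to some convex functions unbounded from below \cite{DST} and to nonconvex functions with prescribed critical values \cite{DS}, and it is stable \cite{DD}. The axiomatic theory of \cite{DMS} explains such results by the fact that the scalar datum is a monotone measure of steepness.

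Why should one scalar determine a vector field, and which scalars do? We show that, for finite convex functions, neither the norm nor any monotonicity is needed. Below, a critical point is a point of zero metric slope, and \emph{length} means one-dimensional Hausdorff measure.

\begin{Theorem}\label{main}
Let $\rho\colon\R^n\to\R$ be continuous and coercive, and let $K$ be the closure of the set of its critical points. Let $f\colon\R^n\to\R$ be convex and let $g\in\Gamma_0(\R^n)$ satisfy
\begin{equation}\label{data}
\rho(\prox_f(x))=\rho(\prox_g(x))\quad\textrm{ for all }x\in\R^n.
\end{equation}
Then $g$ is finite and $(f-g)(\R^n)=(f-g)(K)$. In particular, if $K$ has zero length, then $f$ and $g$ differ by a constant.
\end{Theorem}

Thus every coercive Morse function determines all finite convex functions, whatever the number of its wells and saddles, and no value of $f$ has to be prescribed. This is a generic situation: if $\rho$ is $C^2$ and superlinear, Sard's theorem shows that $\rho+\langle a,\cdot\rangle$ qualifies for almost every $a$. The distance to any nonempty compact set of zero length also qualifies, whereas the distance to a segment fails (Example \ref{segment}). In contrast with Theorem \ref{Vilches}, finiteness of $f$ cannot be dropped (Example \ref{domain}), although a common point of the domains is enough when $\rho$ is Lipschitz and positively homogeneous about that point (Proposition \ref{homogeneous}).

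We prove Theorem \ref{main} for general costs, and this has three further consequences. The first is a Hilbert space version, for functions bounded on bounded sets and under a uniform descent condition on $\rho$ (Theorem \ref{Hilbert}). The second is that, when $K$ has zero length, the nonconvex Hamilton--Jacobi equation $\rho(\nabla F)=V$ on $\R^n$ has at most one differentiable, convex and superlinear solution up to a constant (Corollary \ref{HJ}). The third concerns quadratic optimal transport on closed connected manifolds, from an absolutely continuous measure to a fully supported one: the function $x\mapsto d(o,T(x))$ determines the optimal map $T$, with no assumption on the curvature or on the regularity of $T$ (Theorem \ref{transport}). To our knowledge these results are new.

The proof starts from the inequality $(f-g)(\prox_f(x))\leq(f-g)(\prox_g(x))$. This is the descent property of the DC algorithm \cite{PL}, and it goes back to Toland's duality \cite{Toland}. Under \eqref{data}, the descent takes place inside a level set of $\rho$. We show that one can also pass to lower levels of $\rho$ at a negligible price, and a topological argument then handles the different wells.

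Section \ref{Preliminaries} fixes the setting. Section \ref{Comparison} contains the comparison principles, from which the determination results are derived in Section \ref{Determination}. Optimal transport is treated in Section \ref{Transport}.

\section{Preliminaries}\label{Preliminaries}

Throughout, $(M,d)$ is either a real Hilbert space $\H$ or a closed (compact, without boundary) connected smooth Riemannian manifold. In the second case, $y+v$ stands for $\exp_y(v)$. We write $d_A$ for the distance to a set $A$ and $\delta_A$ for its indicator function. For $h\colon M\to\R$, we denote sublevel sets by $[h\leq s]$ and $[h<s]$, and we put
$$
\Delta_vh(y)=h(y)-2h(y+v)+h(y+2v).
$$
We call $h$ \emph{regular} if it is Lipschitz on bounded sets and $h'(y;e)=\lim_{\lambda\downarrow0}(h(y+\lambda e)-h(y))/\lambda$ exists for all $y$ and $e$. A convex function on $\H$ which is bounded on bounded sets is regular, and its subdifferential is nonempty everywhere and bounded on bounded sets. This covers every finite convex function on $\R^n$. We refer to \cite{BC} for these and other standard facts of convex analysis.

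An \emph{observable} is a continuous function $\rho\colon M\to\R$ which is bounded on bounded sets and has bounded sublevel sets. On $\R^n$, this means continuous and coercive. A point $y$ is \emph{critical} for $\rho$ if
$$
\limsup_{w\to y}\frac{\max\{\rho(y)-\rho(w),0\}}{d(y,w)}=0.
$$
Local minimizers are critical, and for differentiable $\rho$ the condition reads $\nabla\rho(y)=0$. A closed set $K\subset M$ is a \emph{critical set} for $\rho$ if its closed bounded subsets are compact and one of the following holds:
\begin{itemize}
\item[(K1)] $M$ is finite-dimensional and $K$ contains all critical points of $\rho$.
\item[(K2)] For all $s\in\R$ and $\delta>0$ there is $\sigma>0$ such that every $y\in[\rho\leq s]$ with $d_K(y)\geq\delta$ admits a unit vector $e$ with
$$
\rho(y+\lambda e)\leq\rho(y)-\sigma\lambda\quad\textrm{ for all }\lambda\in[0,\sigma].
$$
\end{itemize}
Condition (K2) is needed only in infinite dimensions. It holds for $\rho=d_K$ with $K$ nonempty and compact (move towards a nearest point), and for positively homogeneous observables with $K=\{0\}$ (move towards the origin). It also holds with $K=\{\nabla\rho=0\}$ if $\rho$ is $C^1$, its gradient is uniformly continuous on bounded sets, and it satisfies the Palais--Smale condition (move along $-\nabla\rho(y)$).

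A \emph{cost} is a function $c\colon X\times M\to\R$, where $X$ is a set, such that for some $\kappa\geq0$
\begin{equation}\label{cost}
\Delta_v\,c(x,\cdot)(y)\leq\kappa\Vert v\Vert^2\quad\textrm{ for all }x,y,v.
\end{equation}
For $f\colon M\to\R$ we set
$$
\Prox_f(x)=\operatorname{argmin}_{y\in M}\{f(y)+c(x,y)\}.
$$
The main example is $X=M=\H$ and $c(x,y)=\frac12\Vert x-y\Vert^2$. For this cost and $f\in\Gamma_0(\H)$, the unique minimizer is $\prox_f(x)=(I+\partial f)^{-1}(x)$, and $\prox_f$ is firmly nonexpansive. The minimal value $e_f(x)$ is the Moreau envelope, and $\nabla e_f=I-\prox_f$.

When $X$ is a topological space, we say that $P\colon X\to M$ has \emph{property} (C) if $P$ is continuous and onto, and $P^{-1}(W)$ is connected for every connected open set $W\subset M$.

\begin{proposition}\label{facts}
Let $f\colon\H\to\R$ be convex and bounded on bounded sets.
\begin{itemize}
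\item[(i)] The mapping $\prox_f$ has property {\rm(C)}, and preimages of bounded sets under it are bounded.
\item[(ii)] If $\rho$ is an observable and $g\in\Gamma_0(\H)$ satisfies $\rho\circ\prox_f\leq\rho\circ\prox_g$, then $g$ is finite and bounded on bounded sets.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $P=\prox_f$. The fibres $P^{-1}(y)=y+\partial f(y)$ are nonempty and convex, and they stay bounded when $y$ does. Let $W$ be open and connected, and let $P(x)=y\in W$, $P(x')=y'$ and $x_\theta=x+\theta(x'-x)$ with $\theta\in[0,1]$. By firm nonexpansiveness and monotonicity,
$$
\Vert P(x_\theta)-y\Vert^2\leq\theta\langle P(x_\theta)-y,x'-x\rangle\leq\theta\langle y'-y,x'-x\rangle\leq\Vert y'-y\Vert\,\Vert x'-x\Vert.
$$
Hence $[x,x']\subset P^{-1}(W)$ whenever $y'$ is close enough to $y$. The component of $P^{-1}(W)$ containing $P^{-1}(y)$ is therefore a locally constant function of $y\in W$, and so it is constant.

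(ii) If $B$ is bounded, then $\prox_g^{-1}(B)\subset P^{-1}([\rho\leq\sup_B\rho])$ is bounded by (i). Thus $\partial g$ is bounded on bounded sets. Fix $y\in\H$. The points $y_\lambda=\prox_{\lambda g}(y)$, $0<\lambda\leq1$, are bounded, hence so are the vectors $(y-y_\lambda)/\lambda\in\partial g(y_\lambda)$. Consequently $y_\lambda\to y$ as $\lambda\downarrow0$, and a weak cluster point of these vectors belongs to $\partial g(y)$. Therefore $g$ is finite and Lipschitz on bounded sets.
\end{proof}

\section{Comparison principles}\label{Comparison}

Unless otherwise stated, $\rho$ is an observable with critical set $K$, $c$ is a cost, $f$ and $g$ are regular, and
$$
u=f-g.
$$
The following inequality is the basic tool. Its right-hand side involves neither $x$ nor the distance from $z$ to $y$.

\begin{proposition}\label{exchange}
Let $z\in\Prox_f(x)$ and $w\in\Prox_g(x)$. If $w=y+v$, then
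$$
u(z)\leq u(y)+\Delta_vg(y)+\kappa\Vert v\Vert^2.
$$
In particular $u(z)\leq u(w)$, and this inequality is strict unless $w\in\Prox_f(x)$.
\end{proposition}

\begin{proof}
The functions $\varphi=f+c(x,\cdot)$ and $\psi=g+c(x,\cdot)$ are minimal at $z$ and $w$, respectively. Hence
$$
u(z)=\varphi(z)-\psi(z)\leq\varphi(y)-\psi(w)=u(y)+\psi(y)-\psi(w)\leq u(y)+\Delta_v\psi(y),
$$
where the last step uses $\psi(y+2v)\geq\psi(w)$. Now apply \eqref{cost}. For $v=0$, the first inequality is strict unless $\varphi(w)=\varphi(z)$.
\end{proof}

We write \emph{$f\preceq g$ on $A$}, for $A\subset M$, if for every $w\in A$ there are $x\in X$ and $z\in A$ with
$$
w\in\Prox_g(x),\qquad z\in\Prox_f(x),\qquad\rho(z)\leq\rho(w).
$$

\begin{Theorem}\label{comparison}
Let $A$ be a nonempty, relatively open and closed subset of $[\rho\leq s]$. If $f\preceq g$ on $A$, then $u$ attains its infimum over $A$ at a point of $A\cap K$.
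\end{Theorem}

\begin{proof}
Fix $\varepsilon>0$, and put $\Phi=u+\varepsilon\rho$ and $m=\inf_A\Phi$. The set $A$ is closed and bounded, so $m$ is finite. Suppose that $y$ and $w=y+v$ belong to $A$, and choose $x$ and $z$ as in the definition of $f\preceq g$. Proposition \ref{exchange} gives
\begin{equation}\label{step}
m\leq\Phi(z)\leq\Phi(y)+\Delta_vg(y)+\kappa\Vert v\Vert^2+\varepsilon\bigl(\rho(y+v)-\rho(y)\bigr).
\end{equation}
We claim that $\Phi(y_\varepsilon)=m$ for some $y_\varepsilon\in A\cap K$.

Assume (K1). Then $A$ is compact, so $\Phi(y)=m$ for some $y\in A$. If $y\notin K$, there are $\sigma>0$, $\lambda_k\downarrow0$ and unit vectors $e_k\to e$ such that $\rho(y+\lambda_ke_k)\leq\rho(y)-\sigma\lambda_k$. These points belong to $A$ for large $k$, because $A$ is open in $[\rho\leq s]$. Since $g$ is regular,
$$
\lambda_k^{-1}\Delta_{\lambda_ke_k}g(y)\longrightarrow2g'(y;e)-2g'(y;e)=0.
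$$
Thus \eqref{step} yields $0\leq o(\lambda_k)-\varepsilon\sigma\lambda_k$, which is absurd. Hence $y\in K$.

Assume (K2). Fix $\delta>0$, take the corresponding $\sigma$, and let $L$ be a Lipschitz constant of $g$ on $[d_A\leq\sigma]$. Choose $\tau\in(0,\sigma]$ and an integer $N\geq1$ with $4L/N+\kappa\tau\leq\varepsilon\sigma/2$, and put $\lambda_j=2^{-j}\tau$. Let $y\in A$ satisfy $d_K(y)\geq\delta$, and let $e$ be given by (K2). The path $y+\lambda e$, $0\leq\lambda\leq\sigma$, stays in $[\rho\leq s]$, hence in $A$. The quotients $q(\lambda)=(g(y+\lambda e)-g(y))/\lambda$ satisfy
$$
\sum_{j=1}^N\bigl(q(2\lambda_j)-q(\lambda_j)\bigr)=q(\tau)-q(\lambda_N)\leq2L.
$$
Therefore, for some $j\in\{1,\dots,N\}$,
$$
\Delta_{\lambda_je}g(y)=2\lambda_j\bigl(q(2\lambda_j)-q(\lambda_j)\bigr)\leq4L\lambda_j/N.
$$
Taking $v=\lambda_je$ in \eqref{step}, we obtain $\Phi(y)\geq m+\varepsilon\sigma\lambda_N/2$, a bound which does not depend on $y$. As $\delta$ is arbitrary, $d_K$ tends to $0$ along any minimizing sequence of $\Phi$ in $A$. Closed bounded subsets of $K$ are compact, so a subsequence converges to a point of $A\cap K$. The claim is proved.

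Finally, $A\cap K$ is compact and nonempty, and for every $y\in A$
$$
\min_{A\cap K}u\leq u(y_\varepsilon)\leq u(y)+\varepsilon(s-\inf\rho).
$$
It remains to let $\varepsilon\downarrow0$.
\end{proof}

For proximal mappings we obtain a counterpart of \cite[Theorem~3.1]{Vilches} in which the sublevel sets of $\rho$ need not be convex, or even star-shaped.

\begin{corollary}
Let $\rho$ be an observable on $\H$ with critical set $\{x_0\}$. Let $f\colon\H\to\R$ be convex and bounded on bounded sets, and let $g\in\Gamma_0(\H)$. If $\rho\circ\prox_f\leq\rho\circ\prox_g$, then $g-g(x_0)\leq f-f(x_0)$.
\end{corollary}

\begin{proof}
By Proposition \ref{facts}, $g$ is regular and $\prox_g$ is onto. Hence $f\preceq g$ on every set $[\rho\leq s]$, and Theorem \ref{comparison} applies.
\end{proof}

For homogeneous observables, the functions may take infinite values. This complement is not used later. Its proof is different, and relies on a scaling device familiar from eikonal equations (see \cite{Ishii}).

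\begin{proposition}\label{homogeneous}
Let $\rho$ be a Lipschitz and positively homogeneous observable on $\H$. Let $f,g\in\Gamma_0(\H)$ and $x_0\in\dom f\cap\dom g$ satisfy
$$
\rho(\prox_f(x)-x_0)\leq\rho(\prox_g(x)-x_0)\quad\textrm{ for all }x\in\H.
$$
Then $g-g(x_0)\leq f-f(x_0)$.
\end{proposition}

\begin{proof}
We may assume $x_0=0$ and $f(0)=g(0)=0$. The conjugates $F=(f+\frac12\Vert\cdot\Vert^2)^*$ and $G=(g+\frac12\Vert\cdot\Vert^2)^*$ have infimum $0$ and gradients $\prox_f$ and $\prox_g$. Let $L$ be a Lipschitz constant of $\rho$, and let $\alpha>0$ satisfy $\rho\geq\alpha\Vert\cdot\Vert$. Then $\Vert\nabla F\Vert\leq(L/\alpha)\Vert\nabla G\Vert$. By \cite[Theorem~3.1]{PSV}, two $C^1$ convex functions with infimum $0$ are ordered whenever the norms of their gradients are, so $F\leq(L/\alpha)G$.

For $\varepsilon>0$, the function $\Psi=(1+\varepsilon)G+\varepsilon G^2-F$ is therefore bounded from below. Ekeland's principle, for the complete metric with length element $\Vert dx\Vert/(1+\Vert x\Vert)$, gives a minimizing sequence with $(1+\Vert x_k\Vert)\Vert\nabla\Psi(x_k)\Vert\to0$. By homogeneity,
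$$
\varepsilon\alpha\Vert\nabla F\Vert\leq\varepsilon\rho(\nabla G)\leq\rho\bigl((1+\varepsilon+2\varepsilon G)\nabla G\bigr)-\rho(\nabla F)\leq L\Vert\nabla\Psi\Vert.
$$
Hence $F(x_k)\leq F(x)+\Vert\nabla F(x_k)\Vert\,\Vert x_k-x\Vert=F(x)+o(1)$ for every $x$. Thus $F(x_k)\to0$ and $\inf\Psi\geq0$. Letting $\varepsilon\downarrow0$ gives $F\leq G$, that is, $g\leq f$.
\end{proof}

\section{Determination of convex functions}\label{Determination}

When $K$ has several points, Theorem \ref{comparison} locates the extreme values of $u$ but does not show that they agree. We shall prove that \emph{every} value of $u$ is taken on $K$. Consider the hypothesis
\begin{itemize}
\item[(E)] $X$ is a topological space, and there are maps $P,Q\colon X\to M$ with property (C) such that $P(x)\in\Prox_f(x)$, $Q(x)\in\Prox_g(x)$ and $\rho(P(x))=\rho(Q(x))$ for all $x\in X$.
\end{itemize}
A priori, $P(x)$ and $Q(x)$ may lie in different wells of $\rho$. The next result shows that such a jump cannot lower the infimum of $u$.

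\begin{proposition}\label{wells}
Assume {\rm(E)}, and let $W$ be a connected component of $[\rho<t]$. If $Q(x)\in W$, then $u(P(x))\geq\inf_Wu$.
\end{proposition}

\begin{proof}
The components of $[\rho<t]$ are open. By property (C), their preimages under $P$ are nonempty, open and connected, so they are exactly the components of $P^{-1}([\rho<t])$. The same holds for $Q$, and $P^{-1}([\rho<t])=Q^{-1}([\rho<t])$. Hence there is a permutation $\pi$ of the components of $[\rho<t]$ such that $P^{-1}(\pi V)=Q^{-1}(V)$ for every component $V$. Since $P$ and $Q$ are onto, (E) and Proposition \ref{exchange} give
\begin{equation}\label{permutation}
\rho(\pi V)=\rho(V)\quad\textrm{ and }\quad\inf_{\pi V}u\leq\inf_Vu.
\end{equation}
Pick $s\in\rho(W)$. For each $k\geq0$, the set $\pi^kW\cap[\rho\leq s]$ is nonempty and is relatively open and closed in $[\rho\leq s]$. Theorem \ref{comparison}, applied to the pair $(g,g)$, shows that it meets $K$. The compact set $K\cap[\rho\leq s]$ meets only finitely many components of $[\rho<t]$. Therefore $\pi^kW=W$ for some $k\geq1$, and \eqref{permutation} forces $\inf_{\pi W}u=\inf_Wu$. Since $P(x)\in\pi W$, the result follows.
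\end{proof}

\begin{Theorem}\label{range}
Assume that one of the following holds:
\begin{itemize}
\item[(a)] Hypothesis {\rm(E)}.
\item[(b)] $f\preceq g$ and $g\preceq f$ on $M$, and every nonempty set $[\rho<t]$ is connected.
\end{itemize}
Then
$$
u([\rho\leq s])=u(K\cap[\rho\leq s])\quad\textrm{ for all }s\in\R.
$$
In particular $u(M)=u(K)$, and $u$ is constant if $K$ has zero length.
\end{Theorem}

\begin{proof}
Suppose that $u$ takes a value $a$ on $[\rho\leq s]$ but not on $K\cap[\rho\leq s]$. By compactness, $|u-a|\geq\gamma$ on the latter set for some $\gamma>0$. Put
$$
Z=[u=a]\cap[\rho\leq s]\quad\textrm{ and }\quad t=\inf_Z\rho\leq s.
$$
Then $Z\cap K=\emptyset$, and $[\rho<t]$ is the disjoint union of the open sets
$$
\Omega_+=[\rho<t]\cap[u>a]\quad\textrm{ and }\quad\Omega_-=[\rho<t]\cap[u<a].
$$

Let $r<t$ be such that $A=\Omega_+\cap[\rho\leq r]$ is nonempty. This set is relatively open and closed in $[\rho\leq r]$, and we claim that $f\preceq g$ on $A$. In case (b) this is clear, since $A=[\rho\leq r]$. In case (a), write $w\in A$ as $Q(x)$ and put $z=P(x)$. The component of $[\rho<t]$ containing $w$ lies in $\Omega_+$, so $u(z)\geq a$ by Proposition \ref{wells}. As $\rho(z)=\rho(w)\leq r<t$, we get $z\in A$, which proves the claim.

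Theorem \ref{comparison} now gives $\inf_Au=\min_{A\cap K}u\geq a+\gamma$. Since $r$ is arbitrary, $u\geq a+\gamma$ on $\Omega_+$. Exchanging $f$ and $g$, we also get $u\leq a-\gamma$ on $\Omega_-$. As $u$ is Lipschitz on $[\rho\leq s]$, there is $\eta>0$ such that
\begin{equation}\label{gap}
d_Z(y)\leq\eta\quad\Longrightarrow\quad\rho(y)\geq t.
\end{equation}

Take $y_k\in Z$ with $\rho(y_k)\to t$. Under (K1), a subsequence converges to a point of $Z$. By \eqref{gap}, this point is a local minimizer of $\rho$, so it belongs to $K$. Under (K2), we have $d_K(y_k)\to0$. Indeed, otherwise there would be $\sigma>0$ and unit vectors $e_k$ such that, along a subsequence and with $\lambda=\min\{\sigma,\eta\}$,
$$
t\leq\rho(y_k+\lambda e_k)\leq\rho(y_k)-\sigma\lambda\longrightarrow t-\sigma\lambda.
$$
So a subsequence again converges to a point of $Z\cap K$. In both cases we contradict $Z\cap K=\emptyset$.

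Finally, if $K$ has zero length, then $u(K)$ is Lebesgue null, because $u$ is Lipschitz on bounded sets. The interval $u(M)=u(K)$ is then a single point.
\end{proof}

We can now state the main determination result. For $\H=\R^n$ and under (K1), it gives Theorem \ref{main}.

\begin{Theorem}\label{Hilbert}
Let $\rho$ be an observable on $\H$ with critical set $K$. Let $f\colon\H\to\R$ be convex and bounded on bounded sets, and let $g\in\Gamma_0(\H)$. If $\rho\circ\prox_f=\rho\circ\prox_g$, then $g$ is finite and $(f-g)(\H)=(f-g)(K)$. When $K$ has zero length, the following are equivalent:
\begin{itemize}
\item[(i)] $\rho\circ\prox_f=\rho\circ\prox_g$.
\item[(ii)] $f$ and $g$ differ by a constant.
\item[(iii)] $\partial f=\partial g$.
\item[(iv)] $\prox_f=\prox_g$.
\end{itemize}
\end{Theorem}

\begin{proof}
Under (i), Proposition \ref{facts} shows that $g$ is regular and that (E) holds with $P=\prox_f$ and $Q=\prox_g$. Theorem \ref{range} gives the first assertion and (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) are immediate.
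\end{proof}

The next three examples show that zero length, coercivity and finiteness cannot be removed from Theorem \ref{main}.

\begin{example}\label{segment}
Let $\rho$ be the distance to the segment $K=[-1,1]\times\{0\}\subset\R^n$, and let $f(y)=y_1^2$ and $g(y)=\max\{y_1^2,1\}$. Both proximal mappings leave $x_2,\dots,x_n$ unchanged. Their first coordinates both equal $x_1/3$ if $|x_1|\geq3$, and both lie in $[-1,1]$ otherwise. Hence \eqref{data} holds, but $f-g$ is not constant. By scaling, the length of $K$ can be any positive number.
\end{example}

\begin{example}
The Morse function $\rho(y)=y_1y_2$ on $\R^2$ has one critical point but is not coercive. For $f(y)=y_1^2/2$ and $g(y)=y_2^2/2$, both sides of \eqref{data} equal $x_1x_2/2$.
\end{example}

\begin{example}\label{domain}
On $\R^2$, let $\rho(y)=|y_1|+|y_2-h(y_1)|$, where $h(s)=\max\{0,1-|s-1|\}$. This is the $\ell^1$ norm composed with a bi-Lipschitz homeomorphism fixing $0$, so $K=\{0\}$. Moreover, $\rho=2$ on $J=[1,2]\times\{0\}$. Put
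$$
f(y)=\delta_{\R\times\{0\}}(y)+(y_1-\tfrac32)^2,\qquad g(y)=\delta_{\R\times\{0\}}(y)+\max\{(y_1-\tfrac32)^2,\tfrac14\}.
$$
As in Example \ref{segment}, the points $\prox_f(x)$ and $\prox_g(x)$ either coincide or both lie in $J$. So \eqref{data} holds and $K\subset\dom f=\dom g$, but $f$ and $g$ do not differ by a constant.
\end{example}

In several situations, only the local minimizers of $\rho$ matter.

\begin{Theorem}\label{minimizers}
Let $\rho\colon\R^n\to\R$ be continuous and coercive, and let $D$ be the set of its local minimizers. Let $f\colon\R^n\to\R$ be convex and let $g\in\Gamma_0(\R^n)$ satisfy \eqref{data}. Then $f$ and $g$ differ by a constant in each of the following cases:
\begin{itemize}
\item[(i)] $D$ is finite, and $\rho$ is semialgebraic or real analytic.
\item[(ii)] $D$ is totally disconnected, and either $n\leq2$ or $f,g\in C^n(\R^n)$.
\end{itemize}
\end{Theorem}

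\begin{proof}
As before, (E) holds with $P=\prox_f$ and $Q=\prox_g$. Let $K$ be as in Theorem \ref{main}.

(i) The function $\rho$ has finitely many critical values on each compact set. For analytic functions, this is proved in \cite{SS}. For semialgebraic functions, partition $\R^n$ into finitely many smooth semialgebraic manifolds on which $\rho$ is smooth. A critical point of $\rho$ is critical for the restriction to its stratum, and each restriction has finitely many critical values \cite{BCR}.

Thus $\rho(K)$ is a finite or divergent sequence $\min\rho=t_1<t_2<\cdots$. By Theorem \ref{range}, $u([\rho<t_{i+1}])=u([\rho\leq t_i])$. Moreover,
$$
[\rho\leq t_1]\subset D\quad\textrm{ and }\quad[\rho\leq t_{i+1}]\subset D\cup\overline{[\rho<t_{i+1}]}.
$$
Since $u(D)$ is closed, induction gives $u([\rho\leq t_i])\subset u(D)$ for all $i$. The interval $u(\R^n)=u(K)$ is therefore a finite set, hence a point.

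(ii) Let $a\in u(\R^n)$, let $y$ minimize $\rho$ on $[u=a]$, and put $t=\rho(y)$. We claim that $P(x)=Q(x)=y$ for some $x$. By the last assertion of Proposition \ref{exchange}, it suffices to find $x$ with $Q(x)=y$ and $u(P(x))\geq a$.

If $y\notin D$, take $y_k\to y$ with $\rho(y_k)<t$. Since $u\neq a$ on $[\rho<t]$, we may assume that $u(y_k)>a$, after passing to a subsequence and possibly exchanging $f$ and $g$. Then $u>a$ on the component of $[\rho<t]$ containing $y_k$. Writing $y_k=Q(x_k)$, we get $u(P(x_k))\geq a$ from Proposition \ref{wells}. The sequence $(x_k)$ is bounded, and any cluster point is as required.

If $y\in D$, then all points of $[\rho\leq t]$ near $y$ belong to $D$. So $y$ has a compact totally disconnected neighbourhood in $[\rho\leq t]$, and $\{y\}$ is a component of $[\rho\leq t]$. Let $W_k$ be the component of $[\rho<t+1/k]$ containing $y$. The compact connected sets $\overline{W_k}$ decrease to a connected subset of $[\rho\leq t]$, hence to $\{y\}$. For any $x\in Q^{-1}(y)$, Proposition \ref{wells} gives $u(P(x))\geq\inf_{W_k}u\to a$. This proves the claim.

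For such an $x$, the $C^{1,1}$ function $U=e_f-e_g$ satisfies $U(x)=a$ and $\nabla U(x)=0$. If $f$ and $g$ are differentiable, then also $\nabla f(y)=x-y=\nabla g(y)$. Thus every value of $u$ is a critical value of $U$ and, in the differentiable case, of $u$. The critical values form a null set for $C^{1,1}$ functions of at most two variables \cite{Bates}, and for $C^n$ functions of $n$ variables by the Morse--Sard theorem. So the interval $u(\R^n)$ is a point.
\end{proof}

We do not know whether total disconnectedness of $D$ is sufficient for nonsmooth $f$ and $g$ when $n\geq3$.

Theorem \ref{main} also yields a scalar criterion for the convergence of proximal mappings.

\begin{corollary}
Let $\rho$ be an observable on $\R^n$ with a critical set of zero length. Let $f\colon\R^n\to\R$ be convex and let $g_k\in\Gamma_0(\R^n)$. If $\rho\circ\prox_{g_k}\to\rho\circ\prox_f$ pointwise, then $\prox_{g_k}\to\prox_f$ uniformly on bounded sets.
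\end{corollary}

\begin{proof}
The mappings $\prox_{g_k}$ are nonexpansive, and $(\prox_{g_k}(0))$ is bounded by coercivity. So every subsequence has a further subsequence converging uniformly on bounded sets. Proximal mappings are exactly the nonexpansive gradients of convex functions \cite{Moreau}, and this class is closed under such limits. The limit is thus $\prox_g$ for some $g\in\Gamma_0(\R^n)$ satisfying \eqref{data}, and it equals $\prox_f$ by Theorem \ref{main}.
\end{proof}

We end this section with a uniqueness result for Hamilton--Jacobi equations with a nonconvex Hamiltonian. We use the convention $\min\emptyset=+\infty$.

\begin{corollary}\label{HJ}
Let $\rho$ be an observable on $\R^n$ with a critical set of zero length. Let $F,G\in\Gamma_0(\R^n)$ be superlinear and satisfy
$$
\min_{p\in\partial F(x)}\rho(p)=\min_{p\in\partial G(x)}\rho(p)\quad\textrm{ for all }x\in\R^n.
$$
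If $F$ and $G$ are finite and differentiable, or if every nonempty set $[\rho<t]$ is connected, then $F$ and $G$ differ by a constant.
\end{corollary}

\begin{proof}
The conjugates $f=F^*$ and $g=G^*$ are finite, hence regular. For the cost $c(x,y)=-\langle x,y\rangle$ we have $\Prox_f=\partial F$ and $\Prox_g=\partial G$, and both are onto. The assumption gives $f\preceq g$ and $g\preceq f$ on $\R^n$. In the differentiable case, $\nabla F$ and $\nabla G$ are continuous, proper surjections with convex fibres. A closed continuous surjection with connected fibres has property (C), so (E) holds. In both cases, $f-g$ is constant by Theorem \ref{range}, and we conclude by conjugation.
\end{proof}

One of the two alternatives is needed. For $\rho=d_{\{-1,1\}}$ on $\R$, all the functions $F(x)=|x-a|+\frac12d_{[-1,1]}(x)^2$ with $|a|<1$ satisfy $\min_{\partial F(x)}\rho=d_{[-1,1]}(x)$.

\section{Determination of optimal transport maps}\label{Transport}

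Let $M$ be a closed connected Riemannian manifold, let $X=M$ and $c=\frac12d^2$, and let $\mu$ be a probability measure on $M$. A Borel map $T\colon M\to M$ is \emph{optimal} if it induces an optimal plan, for the cost $c$, between $\mu$ and the image measure $T_\#\mu$.

\begin{Theorem}\label{transport}
Let $\mu$ be absolutely continuous with respect to the volume, and let $T$ and $S$ be optimal maps such that $T_\#\mu$ and $S_\#\mu$ have full support. Let $\rho\colon M\to\R$ be continuous, with a critical set of zero length, and suppose that
$$
\rho\circ T=\rho\circ S\quad\mu\textrm{-almost everywhere}.
$$
If every nonempty set $[\rho<t]$ is connected, or if $T$ and $S$ are homeomorphisms, then $T=S$ $\mu$-almost everywhere.
\end{Theorem}

\begin{proof}
There is $\kappa\geq0$ such that $\lambda\mapsto c(x,y+\lambda e)-\kappa\lambda^2/2$ is concave for all $x,y$ and all unit vectors $e$ (see \cite[Section~3]{CMS}). In particular, \eqref{cost} holds. By Kantorovich duality \cite[Theorem~5.10]{Villani}, there is a continuous function $\varphi$ such that
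$$
f(y)=\max_{x\in M}\{\varphi(x)-c(x,y)\}
$$
satisfies $T(x)\in\Prox_f(x)$ for $\mu$-almost every $x$. The function $f$ is Lipschitz and $\lambda\mapsto f(y+\lambda e)+\kappa\lambda^2/2$ is convex, so $f$ is regular. Let $g$ be associated with $S$ in the same way. The set
$$
\Sigma=\{(x,z,w)\in M^3:\ z\in\Prox_f(x),\ w\in\Prox_g(x),\ \rho(z)=\rho(w)\}
$$
is compact and contains $(x,T(x),S(x))$ for $\mu$-almost every $x$. Its projections on the second and third factors are closed and have full measure for $T_\#\mu$ and $S_\#\mu$, respectively. Both are therefore equal to $M$, so $f\preceq g$ and $g\preceq f$ on $M$. If $T$ and $S$ are homeomorphisms, then $\mu$ has full support, $(x,T(x),S(x))\in\Sigma$ for every $x$ by continuity, and (E) holds.

In both cases, Theorem \ref{range} shows that $f-g$ is constant, whence $\Prox_f=\Prox_g$. By \cite{McCann}, $\Prox_f(x)$ is a singleton wherever the Lipschitz function $x\mapsto\min_y\{f(y)+c(x,y)\}$ is differentiable. This happens $\mu$-almost everywhere, so $T=S$ $\mu$-almost everywhere.
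\end{proof}

For any $o\in M$, the function $\rho=d(o,\cdot)$ has $o$ as its only critical point, and its sublevel sets are balls, which are connected. Hence $x\mapsto d(o,T(x))$ determines $T$ among the optimal maps with fully supported image measure, and so it also determines that measure. On a round sphere, a single Cartesian coordinate of $T$ is enough. Among optimal homeomorphisms with fully supported image measure, any Morse function of $T$ is enough.

\end{document}
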